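\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Posterior propriety and inconsistency under the flat prior\\ in high-dimensional logistic mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian generalized linear mixed models are routinely fitted with a flat prior on the regression coefficients. We study this posterior for binary logistic models with Gaussian covariates and random intercepts having boundedly many observations per level, when the number of coefficients $p$ is proportional to the sample size $n$. For any crossed or nested layout of this kind, and below the threshold at which the covariates separate the data, we find the integrated likelihood of the variance components to leading exponential order. For the balanced one-way layout we obtain three further results. First, propriety has two sharp thresholds in $p/n$. Between them, the sufficient condition of Rao and Roy, a gamma prior on the precision with shape above $p/2$, is also necessary within the gamma and power family. Second, outside a countable set of limits of $p/n$, every sequence of data-independent priors on the variance gives a posterior that is improper or inconsistent at almost every parameter value. Third, replacing the flat prior by a spherical one restores root-$n$ contraction for every limit of $p/n$ in $(0,1)$, provided that the signal and the variance are nonzero.
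\end{abstract}

{\it Keywords: Bayesian GLMMs, Improper prior, Phase transition, Proportional asymptotics, REML, Variance component}

\section{Introduction}
In a Bayesian generalized linear mixed model (GLMM), most of the care in choosing a prior goes to the variance components. The regression coefficients $\beta$ usually receive the improper uniform prior. For normal responses there is a strong reason for this choice. Integrating $\beta$ out gives the restricted likelihood (Harville, 1974), and restricted maximum likelihood (REML) can remain consistent when the number $p$ of coefficients grows with the sample size $n$ (Jiang, 1996). Stiratelli, Laird and Ware (1984) carried the construction over to binary responses. This article asks what it does for binary responses when $p$ is a fixed fraction of $n$.

The first question is whether the posterior exists. Conditions for a given data set have been obtained by Natarajan and McCulloch (1995), Natarajan and Kass (2000), Chen, Shao and Xu (2002) and Rao and Roy (2023). The last of these papers shows that the logistic posterior is proper, whatever the random effects design, if the covariates do not separate the responses and each precision has a gamma prior with shape $a_j>p/2$. Its necessary conditions are considerably weaker, and it closes by asking about data with many covariates. For large $p$, a shape above $p/2$ makes the prior highly informative. One therefore wants to know when that condition is needed, and whether the posterior finds the true variance when it does exist.

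Large-sample results for GLMMs include consistency of maximum likelihood under crossed effects (Jiang, 2013) and asymptotics for REML-type estimators (Gao, Mo and Lyu, 2026). As far as we know, they do not describe the regime $p/n\to\kappa>0$. Without random effects, that regime is well understood. Cand\`es and Sur (2020), extending Cover (1965), located the threshold for separation, and Sur and Cand\`es (2019) found the bias of the maximum likelihood estimator. Integrals of log-concave functions over Gaussian designs go back to Gardner (1988). Rigorous treatments are due to Shcherbina and Tirozzi (2003), Talagrand (2011, Chapter 3) and Barbier et al.\ (2021); see also S\'aenz and Sur (2025) for posterior marginals. These works use a likelihood that is a product over observations. With crossed random effects the likelihood need not factor at all.

We work with the logit link, Gaussian covariates, and random intercepts whose levels have bounded size. Theorem~\ref{th:limit} evaluates the integrated likelihood for every such layout. It leads to our main conclusion, Theorem~\ref{th:noprior}: in the balanced one-way layout, for all but countably many $\kappa$, no choice of data-independent priors on the variance makes the posterior consistent on a set of parameters of positive measure. The defect lies in the flat prior on $\beta$, and Theorem~\ref{th:fix} shows that changing this prior removes it.

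Section~\ref{sec:prop} gives the model and the thresholds for propriety. Section~\ref{sec:limit} describes the limiting posterior, and Section~\ref{sec:incons} establishes its inconsistency. The alternative prior is constructed in Section~\ref{sec:fix}. Examples and a discussion follow in Sections~\ref{sec:ex} and~\ref{sec:disc}. All proofs are collected in the Appendix.

\section{Conditions for posterior propriety when $p$ is proportional to $n$}
\label{sec:prop}
Let $F(x)=e^x/(1+e^x)$. The model is
\[
Y_i\mid\beta,u\overset{ind}{\sim}\mathrm{Bernoulli}\Big(F\big((X\beta+\textstyle\sum_{j=1}^rZ_ju_j)_i\big)\Big),\qquad u_j\overset{ind}{\sim}N(0,\sigma_j^2I_{q_j}),
\]
with $X=(\one,\tilde X)$ of size $n\times p$ and $\beta=(\alpha,\tilde\beta)$. The following conditions are in force throughout.
\begin{enumerate}
\item[(C1)] Each $Z_j$ is a nonrandom $0$--$1$ matrix with a single one in each row and between $1$ and $K$ ones in each column. The numbers $r$ and $K$ are fixed.
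\item[(C2)] The rows of $\tilde X$ are independent $N(0,\Omega)$ vectors, independent of $u$, where $\Omega$ is any positive definite matrix. Also, $p/n\to\kappa\in(0,1)$.
\item[(C3)] The data follow the model. The true intercept $\alpha_0$, standard deviations $\sigma_0\in[0,\infty)^r$ and signal strength $\gamma_0=(\tilde\beta_0^\top\Omega\tilde\beta_0)^{1/2}$ do not depend on $n$.
\end{enumerate}
The \emph{one-way layout} is the case $r=1$ with clusters of a fixed common size $k\ge2$.

Write $\eps_i=2Y_i-1$ and $\xi=\tilde X\tilde\beta_0/\gamma_0$. If $\gamma_0=0$, let $\xi$ be the first column of $\tilde X$ scaled to unit variance. In either case $\xi\sim N(0,I_n)$. Put $W=(\one,\xi)$ and $\Sigma_\sigma=\sum_j\sigma_j^2Z_jZ_j^\top$, and define
\[
L(x;V)=\E_{\zeta\sim N(0,V)}\prod_iF\big(\eps_i(x_i+\zeta_i)\big),\qquad
m(\sigma)=\int_{\R^p}L(X\beta;\Sigma_\sigma)\,d\beta .
\]
Under the flat prior on $\beta$ and a prior $\pi$ on $\sigma$, the posterior of $\sigma$ is proportional to $m(\sigma)\pi(d\sigma)$.

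Let $h\sim N(0,I_n)$ be independent of the data, and let $x_-=\max(-x,0)$. Define
\begin{align*}
\kappa_2&=\min_{\theta\in\R^2}\E\{\eps_1(\theta_1+\theta_2\xi_1+h_1)\}_-^2,\\
\kappa_1&=\min_{\theta_2\in\R}\ \frac1k\,\E\min_{u\in\R}\sum_{i=1}^k\{\eps_i(u+\theta_2\xi_i+h_i)\}_-^2 .
\end{align*}
The first definition applies to every layout. The second applies to the one-way layout, with the sum running over one cluster. Both thresholds are functions of $(\alpha_0,\gamma_0,\sigma_0)$.

\begin{theorem}\label{th:prop}
In the one-way layout, $0<\kappa_1<\kappa_2\le1/2$. The following statements hold with probability tending to one.
\begin{enumerate}
\item If $\kappa<\kappa_1$, then $(1+\sigma)^{cn}m(\sigma)$ is bounded in $\sigma$, for a constant $c>0$. In particular, every proper prior on $\sigma$ gives a proper posterior.
\item If $\kappa_1<\kappa<\kappa_2$, the posterior is proper if and only if $\int(1+\sigma)^p\,\pi(d\sigma)<\infty$.
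\item If $\kappa>\kappa_2$, then $m\equiv\infty$, and no prior on $\sigma$ gives a proper posterior.
\end{enumerate}
\end{theorem}

\begin{remark}
For the prior $\tau^{a-1}e^{-b\tau}$ on $\tau=\sigma^{-2}$, the condition in part 2 says that $a>p/2$ and $b>0$. Thus the hyperparameter condition in Theorem 1 of Rao and Roy (2023) is necessary on a whole interval of values of $\kappa$. On that interval all power priors fail. So does their approximate Jeffreys prior, whose density in $\sigma$ has tail $1/\sigma$.
\end{remark}

\begin{remark}
The number $\kappa_2$ is the threshold of Cand\`es and Sur (2020), computed for the marginal law of one observation. The number $\kappa_1$ is the point at which the covariates and the cluster effects together begin to separate the data.
\end{remark}

\section{The limiting posterior of the variance components}
\label{sec:limit}
For $\theta\in\R^2$ and $s,v>0$, set
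\begin{align}
\cE_n(\theta,s,v;\sigma)&=\frac1n\,\E_h\log L\big(W\theta+\sqrt s\,h;\ \Sigma_\sigma+vI\big),\nonumber\\
\Psi_n(\theta,s,v;\sigma)&=\cE_n(\theta,s,v;\sigma)+\frac\kappa2\Big(\frac sv+\log v\Big).\label{eq:psi}
\end{align}
Here $\cE_n$ is an average log-likelihood for a GLMM with only two fixed effects. That model also has a pure-noise offset of variance $s$ and an observation-level random effect of variance $v$. The next theorem says that these two terms reproduce the effect of integrating out the other $p-2$ coefficients.

\begin{theorem}\label{th:limit}
Consider any layout satisfying {\rm(C1)}. Let $\kappa<\kappa_2$ and $R<\infty$.
\begin{enumerate}
\item With probability tending to one, for every $|\sigma|\le R$ the function $\Psi_n(\cdot\,;\sigma)$ has exactly one critical point in $\R^2\times(0,\infty)^2$, and its Hessian there is nonsingular.
\item If $\Lambda_n(\sigma)$ denotes the value of $\Psi_n$ at that point, then, uniformly in $|\sigma|\le R$,
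\[
\log m(\sigma)=\frac p2\log\frac{2\pi e}{p}-\frac12\log\det\Omega+n\Lambda_n(\sigma)+o_P(n).
\]
\end{enumerate}
\end{theorem}

In the one-way layout, $\cE_n$ converges to the single-cluster expectation
\begin{equation}\label{eq:pop}
\cE(\theta,s,v;\sigma)=\frac1k\,\E\log\int\prod_{i=1}^kF_v\big(\eps_i(\theta_1+\theta_2\xi_i+\sqrt s\,h_i+\sigma u)\big)\,\phi(u)\,du .
\end{equation}
Here $\phi$ is the standard normal density and $F_v(x)=\int F(x+\sqrt v z)\phi(z)\,dz$. Define $\Psi$ by using $\cE$ in \eqref{eq:psi}.

\begin{corollary}\label{cor:oneway}
Consider the one-way layout.
\begin{enumerate}
\item If $\kappa<\kappa_2$, then $\Psi(\cdot\,;\sigma)$ has a unique critical point. Its value $\Lambda(\sigma)$ may replace $\Lambda_n(\sigma)$ in Theorem~\ref{th:limit}.
\item Suppose that $\kappa<\kappa_1$, and that $\pi$ is a fixed positive density with $\int(1+\sigma)^{-A}\pi(\sigma)\,d\sigma<\infty$ for some $A$. Then the maximizers of $\Lambda$ form a nonempty compact set. The posterior probability of every neighborhood of this set tends to one in probability.
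\end{enumerate}
\end{corollary}

\begin{remark}
Formula \eqref{eq:psi} has the replica-symmetric form of Gardner (1988). Our proof uses the Hamilton--Jacobi view of Gaussian interpolation due to Guerra (2001) and Mourrat (2021). As in Shcherbina and Tirozzi (2003), log-concavity makes the overlaps concentrate. We also use it to bound the second derivatives of the interpolating log-integral. This bound lets us follow a single characteristic, with no factorization of the likelihood.
\end{remark}

\section{Inconsistency of the posterior under the flat prior}
\label{sec:incons}
\subsection{Spurious variance components}
We begin with responses that are independent and unrelated to the covariates. For every $\kappa\in(0,\kappa_2)$, the posterior becomes certain that random effects are present.

\begin{theorem}\label{th:null}
Consider any layout satisfying {\rm(C1)}, and suppose that
\begin{enumerate}
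\item $\gamma_0=0$, $\sigma_0=0$ and $\kappa<\kappa_2$;
\item $\pi$ is a fixed positive density, integrable on bounded subsets of $[0,\infty)^r$.
\end{enumerate}
There are $\delta,c>0$ such that, with probability tending to one, the posterior either is improper or gives mass at most $e^{-cn}$ to $\{|\sigma|\le\delta\}$.
\end{theorem}

\begin{corollary}\label{cor:small}
In the one-way layout with $\gamma_0=\sigma_0=0$, every maximizer $\sigma_*$ of $\Lambda$ satisfies
\[
\sigma_*^2=\frac{2\kappa}{(k-1)F'(\alpha_0)}+o(\kappa)\qquad\text{as }\kappa\downarrow0 .
\]
\end{corollary}

\subsection{Arbitrary priors on the variance component}
A gamma prior with shape of order $p$ contributes to the log posterior at the same order as the likelihood. One might hope to tune such a prior so that it cancels the error. The next theorem rules this out. We call the posterior \emph{consistent} at $(\alpha_0,\gamma_0,\sigma_0)$ if it is proper with probability tending to one, and its mass on every neighborhood of $\sigma_0$ tends to one in probability.

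\begin{theorem}\label{th:noprior}
Consider the one-way layout with the flat prior on $\beta$. There is a countable set $\mathcal N$, depending only on $k$, with the following property. Suppose that
\begin{enumerate}
\item $\kappa\in(0,1)\setminus\mathcal N$;
\item $(\pi_n)$ is any sequence of priors on $\sigma$, proper or improper, which may depend on $n$ and $p$ but not on $(X,Y)$.
\end{enumerate}
Then the set of $(\alpha_0,\gamma_0,\sigma_0)\in\R\times(0,\infty)^2$ at which the posterior is consistent has Lebesgue measure zero.
\end{theorem}

\begin{remark}
For $\kappa\notin\mathcal N$, the proof also shows that $\Lambda'(\sigma_0)\neq0$ at almost every parameter with $\kappa_2>\kappa$. At those parameters the maximizer of $m$, which is the REML estimator of Stiratelli, Laird and Ware (1984), is inconsistent even when all integrals are computed exactly.
\end{remark}

\section{A prior on the regression coefficients that restores consistency}
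\label{sec:fix}
Introduce a scale parameter $\gamma>0$, and give $\tilde\beta$ the proper conditional prior
\begin{equation}\label{eq:radial}
\pi(\tilde\beta\mid\gamma)\propto\gamma^{-n}\,|\tilde X\tilde\beta|^{\,n-p+1}\exp\{-|\tilde X\tilde\beta|^2/(2\gamma^2)\}.
\end{equation}
Under \eqref{eq:radial}, the vector $\tilde X\tilde\beta$ has a uniform direction in the column space of $\tilde X$, and its length is distributed as $\gamma\chi_n$. The prior does not involve $\Omega$.

\begin{theorem}\label{th:fix}
Consider the one-way layout with any $\kappa\in(0,1)$ and the prior \eqref{eq:radial}. Suppose that
\begin{enumerate}
\item $\gamma_0>0$ and $\sigma_0>0$;
\item $\vartheta=(\alpha,\gamma,\sigma)$ has a fixed proper prior density on $\R\times(0,\infty)^2$, continuous and positive at the true value $\vartheta_0$.
\end{enumerate}
Then the posterior is proper for every response vector. For every $M_n\to\infty$, the posterior probability of $\{|\vartheta-\vartheta_0|>M_n/\sqrt n\}$ tends to zero in probability.
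\end{theorem}

\begin{remark}
The proof shows that integrating against \eqref{eq:radial} gives the exact law of $Y$ given the column space of $\tilde X$, whatever the direction of $\tilde\beta_0$. Mixing \eqref{eq:radial} over the measure $\gamma^{p-2}d\gamma$ returns the flat prior. The flat prior therefore amounts to a correctly specified three-parameter likelihood, multiplied by the factor $\gamma^{p-2}$.
\end{remark}

\begin{remark}
The prior \eqref{eq:radial} is a relative of the $g$-prior of Zellner (1986). For linear models, Jiang et al.\ (2016) and Dicker and Erdogdu (2016) justify treating many fixed coefficients as random. The tests in our proof use moment statistics of the kind studied by Chen, Liu and Mukherjee (2024).
\end{remark}

\section{Examples}
\label{sec:ex}
\subsection{An example involving matched pairs}
Let $k=2$ and $\gamma_0=0$. In the definition of $\kappa_1$, a concordant pair contributes zero. A discordant pair contributes half the squared negative part of an $N(0,2+2\theta_2^2)$ variable, which has mean $(1+\theta_2^2)/2$. Hence
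\[
\kappa_1=\tfrac14\,P(Y_1\ne Y_2).
\]
When the responses are fair coin tosses, $\kappa_1=1/8$ and $\kappa_2=1/2$. At $p/n=0.15$, with probability tending to one, ordinary logistic regression has a finite estimate while a $\mathrm{Gamma}(0.001,0.001)$ prior on $\tau$ gives an improper posterior. For small $\kappa$ the posterior is proper, but it concentrates at $\sigma^2=8\kappa+o(\kappa)$. With one coefficient per hundred observations, the leading term corresponds to a standard deviation of $0.28$, where the true value is zero.

\subsection{An example involving crossed random effects}
Suppose that every subject answers $K$ items and every item is answered by $K$ subjects. If the subject--item graph is connected, the likelihood is a single integral whose dimension is proportional to $n$. Condition (C1) holds for every such graph, so Theorem~\ref{th:limit} applies. Now let the answers be fair coin tosses and let $\kappa<1/2$. By Theorem~\ref{th:null}, with fixed gamma priors on the precisions, the posterior either is improper or excludes a fixed neighborhood of the true value $\sigma=(0,0)$.

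\section{Discussion}
\label{sec:disc}
When $p$ is proportional to $n$, propriety does not validate a logistic mixed model analysis under the flat prior. In the one-way layout, a prior on the variance can repair propriety between the two thresholds, but for almost all parameters it cannot repair consistency. A change in the prior on the coefficients repairs both.

All of our results use Gaussian covariates, the logit link and levels of bounded size. Theorems~\ref{th:prop}, \ref{th:noprior} and~\ref{th:fix} are proved only for the balanced one-way layout, and Theorem~\ref{th:prop} does not cover $\kappa=\kappa_1$ or $\kappa=\kappa_2$. We expect that the set $\mathcal N$ can be taken empty, but we have not proved this. For $p>n$ the flat prior is unusable, and the column space of $\tilde X$ is all of $\R^n$. The argument of Section~\ref{sec:fix} would then need further information about $\Omega$ or $\beta$.

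\bigskip
\noindent{\Large\bf Appendix: Proofs of theoretical results}
\medskip

A linear change of $\tilde\beta$ accounts for the factor $(\det\Omega)^{-1/2}$ in $m$. We may therefore take $X=(W,G)$ and $\beta=(\theta,b)$, where $G$ is an $n\times(p-2)$ standard Gaussian matrix independent of $(Y,\xi)$. Let $h'\sim N(0,I_{p-2})$ be independent of everything else. The constants $c,C$ are positive and do not depend on $n$, and ``w.h.p.'' means with probability tending to one. The symbol $\circ$ denotes the entrywise product. We use four known facts.

\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave. Under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, we have $\Var f\le\E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ (Brascamp and Lieb, 1976).
\item[(F2)] Let $U$ be smooth with $cI\preceq\nabla^2U\preceq CI$, and let $f$ be a polynomial. Let $T$ be the gradient of the solution of $\nabla U\cdot\nabla\varphi-\Delta\varphi=f-\E f$. Then $\Cov(f,f_1)=\E[T\cdot\nabla f_1]$ for polynomials $f_1$, and $\Var f=\E[\|\nabla T\|_F^2+T^\top\nabla^2U\,T]$. This is the integrated Bochner formula (Bakry, Gentil and Ledoux, 2014).
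\item[(F3)] If $(\theta,b)$ and $e$ range over compact sets and $\psi$ is continuous, then
\[
P\Big(\min_{\theta,b}\max_e\{e^\top Gb+\psi\}<a\Big)\le2P\Big(\min_{\theta,b}\max_e\{|b|h^\top e+|e|b^\top h'+\psi\}\le a\Big)
\]
(Gordon, 1985; Thrampoulidis, Oymak and Hassibi, 2015).
\item[(F4)] Let $\mathcal C\subset\R^n$ be closed cones with $\limsup p^{-1}(\E\max_{e\in\mathcal C,|e|\le1}h^\top e)^2<1$. Then w.h.p.\ no nonzero $e\in\mathcal C$ satisfies $G^\top e=0$ (Gordon, 1988).
\end{enumerate}

Write $\Phi(x)=-\log L(x;\Sigma_\sigma)$, $\Phi_v(x)=-\log L(x;\Sigma_\sigma+vI)$ and $\nu(x)=\sum_i(\eps_ix_i)_-$. For bounded $\sigma$ we have $\|\Sigma_\sigma\|\le C$, and
\begin{equation}\label{eq:basic}
|\partial_i\Phi|\le1,\qquad0\prec\nabla^2\Phi\preceq\tfrac14I,\qquad\Phi(x)\ge\max\{0,\nu(x)-Cn\},\qquad\Phi(0)\le Cn .
\end{equation}
The first two properties also hold for $\Phi_v$. To verify them, let $\Gamma=\mathrm{diag}(F'(x_i+\zeta_i))$. The Hessian is the conditional mean of $\Gamma$ minus the conditional covariance of the score. By (F1), it is at least the conditional mean of $(\Sigma_\sigma+\Gamma^{-1})^{-1}$. The last two properties follow from $F(a)\le e^{-a_-}$, from $\E\exp\sum_i|\zeta_i|\le e^{Cn}$, and from Jensen's inequality.

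The conditional law of the standardized random effects is a standard Gaussian law tilted by a $C\sqrt n$-Lipschitz exponent. Their conditional mean square norm is therefore at most $Cn$, uniformly in $x$. It follows that $|\partial\Phi/\partial\sigma_j|\le Cn$.

\begin{lemma}\label{lem:geo}
Let $\kappa<\kappa_2$. There are $c,M>0$ such that w.h.p., for all $\theta$, $b$ and $s\ge0$,
\begin{gather}
\Big[\frac1n\E_h\sum_i\min\{(\eps_ix_i)_-,M\rho\}^2\Big]^{1/2}\ge\sqrt{\kappa s}+c\rho,\label{eq:key}\\
\nu(W\theta+Gb)\ge cn(|\theta|+|b|).\label{eq:coer}
\end{gather}
Here $x=W\theta+\sqrt s\,h$ and $\rho^2=|\theta|^2+s$. Inequality \eqref{eq:key} also holds with the expectation taken over $(Y,\xi,h)$.
\end{lemma}

\begin{proof}
By homogeneity, take $\rho=1$. The continuous function $\{\E(\eps_1x_1)_-^2\}^{1/2}-\sqrt{\kappa s}$ is positive for $s>0$ because $\kappa<\kappa_2$. It is positive for $s=0$ because both signs are possible given $\xi_1$. By Dini's theorem, it stays above a positive constant after truncation at a large $M$.

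The truncated summands are bounded and Lipschitz in $(\theta,\sqrt s)$, and their dependency graph has bounded degree. A uniform law of large numbers gives \eqref{eq:key}, both with and without the average over $h$.

Next, $\nu(x)=\max\{-e^\top(\eps\circ x):e\in[0,1]^n\}$. Apply (F3) on the sphere $|\theta|^2+|b|^2=1$, with $s=|b|^2$. The auxiliary objective is at least $-e^\top(\eps\circ x)-|e||h'|\sqrt s$. Choose $e=\psi/M$, where $\psi_i=\min\{(\eps_ix_i)_-,M\}$. The objective is then at least $|\psi|(|\psi|-|h'|\sqrt s)/M$. Since $|h'|^2/n\to\kappa$, this exceeds $cn$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prop}]
The functions minimized in the definitions of $\kappa_1$ and $\kappa_2$ are positive, continuous and coercive. The minima are therefore attained, positive, and continuous in the true parameter. Taking $\theta=0$ gives $\kappa_2\le1/2$. At the minimizer for $\kappa_2$, optimizing the intercept within each cluster gives a strict decrease with positive probability. Hence $\kappa_1<\kappa_2$.

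\emph{Parts 2 and 3.} Let $\kappa>\kappa_1$, and put $\mathcal C=\{e\ge0:(W,Z_1)^\top(\eps\circ e)=0\}$. For $e\in\mathcal C$ with $|e|\le1$, and for all $\theta$ and $u$,
\[
-e^\top(\eps\circ h)\le\big|\{\eps\circ(W\theta+Z_1u+h)\}_-\big| .
\]
The squared width in (F4) is thus at most $n(\kappa_1+o_P(1))$. Apply (F4) conditionally on $(Y,\xi)$, with the rows of $G$ multiplied by the signs $\eps_i$. Gordan's theorem of the alternative then shows that w.h.p.\ $\eps\circ(X\beta+Z_1u)>0$ on a ball of pairs $(\beta,u)$.

On $\sigma$ times this ball, the conditional likelihood exceeds $2^{-n}$. So $m(\sigma)$ is at least a positive multiple of $\sigma^p$. It is also bounded away from zero on $[0,1]$. If $\kappa<\kappa_2$, then \eqref{eq:coer} bounds $\int e^{-\nu(X\beta+Z_1u)}d\beta$ by a multiple of $(1+|u|)^p$. Hence $m(\sigma)$ is at most a multiple of $(1+\sigma)^p$, which proves part 2.

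If $\kappa>\kappa_2$, the same argument without $Z_1$ gives an open cone on which $\eps\circ X\beta>0$. On this cone $L(X\beta;\Sigma_\sigma)\ge L(0;\Sigma_\sigma)>0$, which proves part 3.

\emph{Part 1.} Let $\kappa<\kappa_1$, and use the subscript $l$ for the part of a vector or sum that belongs to cluster $l$. Let $\psi_l$ be the projection of $-\eps_l\circ x_l$ on the cone $\{e\ge0:e^\top\eps_l=0\}$. It is Lipschitz in $x_l$, and
\[
-\psi_l^\top(\eps_l\circ x_l)=|\psi_l|^2=\min_u|\{\eps_l\circ(x_l+u\one)\}_-|^2 .
\]
Repeat the proof of Lemma~\ref{lem:geo} with $\theta_1=0$, with the extra constraint $Z_1^\top(\eps\circ e)=0$, and with each $\psi_l$ shrunk to length at most $M$. We find that w.h.p., for all $x=\theta_2\xi+Gb$ and $\rho=|(\theta_2,b)|$,
\[
\sum_ld_l\ge cn\rho,\qquad\text{where } d_l=\min_u\nu_l(x_l+u\one).
\]
A cluster with constant responses has $d_l=0$. Any other cluster satisfies $\nu_l(x_l+u\one)\ge|u|-|x_l|$, and hence
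\[
\int e^{-\nu_l(x_l+u\one)}\,du\le4e^{-d_l/2}(1+|x_l|).
\]
W.h.p.\ there are $N\ge cn$ clusters of the second kind. Use one of them to integrate out the intercept. For the others, bound the density of the random effect by $1/\sigma$. This gives
\[
\int L(\alpha\one+x;\Sigma_\sigma)\,d\alpha\le e^{Cn}\sigma^{1-N}(1+\rho)^ne^{-cn\rho/2}.
\]
Integration in polar coordinates yields
\begin{equation}\label{eq:tail}
m(\sigma)\le e^{Cn}p^{-p/2}\sigma^{-cn},\qquad\sigma\ge1 .
\end{equation}
The upper bound obtained for part 2 covers $\sigma\le1$.
\end{proof}

\begin{lemma}\label{lem:crit}
Suppose that \eqref{eq:key} holds and $|\sigma|\le R$. Then $\Psi_n$ has exactly one critical point, and its Hessian there is nonsingular. This point satisfies $|\theta|\le C$ and $c\le s,v\le C$. The same is true of $\Psi$. The upper bounds are uniform as $\kappa$ decreases to zero.
\end{lemma}

\begin{proof}
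We treat $\Psi_n$ and write $\E$ for $\E_h$. For $\Psi$, take $n=k$ and let $\E$ also average over $(Y,\xi)$. For $\lambda\ge0$, consider $\Psi_n-\frac\lambda2(|\theta|^2+s+v)$. Put
\[
x=W\theta+\sqrt s\,h,\qquad g=\nabla\Phi_v(x),\qquad J=\tfrac1n\E\Delta\Phi_v(x),\qquad Q=\tfrac1n\E|g|^2 .
\]
The heat equation gives $\partial_s\cE_n=-J/2$ and $\partial_v\cE_n=(Q-J)/2$. The critical point equations are therefore
\begin{equation}\label{eq:crit}
\tfrac1n\E W^\top g=-\lambda\theta,\qquad J=\kappa/v-\lambda,\qquad Q=\kappa s/v^2 .
\end{equation}
Let $\langle\cdot\rangle$ denote expectation under the density proportional to $\exp\{-\Phi(w)-|w-x|^2/(2v)\}$, and let $\bar w=\langle w\rangle$. Then $\bar w=x-vg$, and the covariance of $w$ is $vI-v^2\nabla^2\Phi_v(x)$.

\emph{Bounds.} Integration by parts in $w$ and in $h$, followed by \eqref{eq:crit}, gives
\[
\tfrac1n\E\langle w\cdot\nabla\Phi(w)\rangle=vJ+\tfrac1n\E[\bar w\cdot g]=(v+s)J-vQ-\lambda|\theta|^2=\kappa-\lambda(|\theta|^2+s+v).
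\]
By convexity, $\Phi(w)\le\Phi(0)+w\cdot\nabla\Phi(w)$. So \eqref{eq:basic} implies
\begin{equation}\label{eq:energy}
\E\langle\nu(w)\rangle\le Cn,\qquad\lambda(|\theta|^2+s+v)\le C .
\end{equation}
Now $\E|x-\bar w|^2=n\kappa s$ and $\E\nu(\bar w)\le Cn$. By the triangle inequality, the left side of \eqref{eq:key} is at most $\sqrt{\kappa s}+\sqrt{CM\rho}$. Hence $\rho\le C$.

It follows that $\E|\bar w|^2\le Cn$. Since $|w_i|=\eps_iw_i+2(\eps_iw_i)_-$, we get $\E\langle\sum_i|w_i|\rangle\le Cn$. Extend $\langle\cdot\rangle$ to include the conditional law of $\zeta$ given $w$. Then
\[
|g_i|=\langle F(-\eps_i(w_i+\zeta_i))\rangle\ge\tfrac12\langle e^{-|w_i|-|\zeta_i|}\rangle,
\]
and Jensen's inequality gives $Q\ge c$. By \eqref{eq:crit},
\[
v^2=\kappa s/Q\le C,\qquad v\ge\kappa/(\lambda+1/4),\qquad s\ge cv^2/\kappa .
\]
Thus, for bounded $\lambda$, all critical points lie in a compact subset of $\R^2\times(0,\infty)^2$.

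\emph{Nonsingularity.} Let dots denote derivatives along a vector in the kernel of the Hessian at a critical point. The equations \eqref{eq:crit} may then be differentiated. Up to a constant, the derivative of the log density of $w$ is a quadratic polynomial $f$ with
\[
\nabla f=a+\frac{\dot v}{v^2}(w-\bar w),\qquad a=\frac{\dot x-\dot vg}{v}.
\]
Take $T$ from (F2). Then $\langle T\rangle=\dot{\bar w}$ and $\dot g=a-\dot{\bar w}/v$. Put $\eta=n^{-1}\E\langle|w-\bar w|^2\rangle$, so that $\dot\eta=2n^{-1}\E\langle T\cdot(w-\bar w)\rangle$.

As in Cordero-Erausquin, Fradelizi and Maurey (2004), apply (F1) to the coordinates of $T$. This gives $\langle\|\nabla T\|_F^2\rangle\ge\langle|T-\langle T\rangle|^2\rangle/v$. By Cauchy--Schwarz, $n^{-1}\E\langle|T-\langle T\rangle|^2\rangle\ge\dot\eta^2/(4\eta)$. Comparing the two expressions for $\Var f$ in (F2), we obtain
\begin{equation}\label{eq:boch}
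\tfrac1n\E\langle T^\top\nabla^2\Phi\,T\rangle\le\tfrac1n\E[\dot{\bar w}\cdot\dot g]+\frac{\dot\eta}{2v}\Big(\frac{\dot v}v-\frac{\dot\eta}\eta\Big).
\end{equation}
To first order, $\eta=v-v^2J=(1-\kappa)v+\lambda v^2$. So $\dot\eta/\eta$ equals $\dot v/v$ times a number that is at least one, and the last term of \eqref{eq:boch} is nonpositive.

For the other term, let $\varrho=\sqrt s/v$. To first order, $n^{-1}\E[h\cdot g]=\kappa\varrho-\lambda\sqrt s$ and $Q=\kappa\varrho^2$. Using $\dot{\bar w}=\dot x-\dot vg-v\dot g$, we find
\[
\tfrac1n\E[\dot{\bar w}\cdot\dot g]=-\lambda\Big(|\dot\theta|^2+\frac{\dot s^2}{4s}\Big)+v\Big(\kappa\dot\varrho^2-\tfrac1n\E|\dot g|^2\Big).
\]
This is nonpositive by Cauchy--Schwarz, because $n^{-1}\E[g\cdot\dot g]=\kappa\varrho\dot\varrho$. Since $\nabla^2\Phi\succ0$, \eqref{eq:boch} forces $T=0$, so $f$ is constant. Hence $\dot v=0$ and $\dot x=0$ almost surely, which gives $\dot s=0$ and $\dot\theta=0$.

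\emph{Uniqueness.} By compactness and the implicit function theorem, the number of critical points does not depend on $\lambda\ge0$. For large $\lambda$, \eqref{eq:energy} places them in the set $\{|\theta|\le1,\ 0\le s,v\le1\}$. They are the fixed points in that set of
\[
(\theta,s,v)\mapsto\Big(\frac{\nabla_\theta\cE_n}{\lambda},\ \frac{\kappa Q}{(J+\lambda)^2},\ \frac\kappa{J+\lambda}\Big).
\]
For fixed $n$, the derivatives of $\Phi$ of each positive order are bounded. So $\cE_n$ is smooth up to $s=0$ and $v=0$. For large $\lambda$ the map is therefore a contraction of the set into itself, and the number of critical points is one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Part 1 follows from Lemmas~\ref{lem:geo} and~\ref{lem:crit}. Both $n^{-1}\log m$ and, by the envelope theorem, $\Lambda_n$ are $C$-Lipschitz in $\sigma$. It is therefore enough to prove part 2 for one $\sigma$. We condition on $(Y,\xi)$ satisfying \eqref{eq:key} and $|\xi|^2\le2n$.

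For $t\in[0,1]$ and $\chi=(s,v,\hat s,\hat v)\in(0,\infty)^4$, define
\[
\cZ(t,\theta,\chi)=\int\E_z\exp\Big\{-\Phi(x)+\sqrt{n\hat s}\,b^\top h'-\frac{n\hat v}2|b|^2\Big\}db,
\]
where $x=W\theta+\sqrt t\,Gb+\sqrt s\,h+\sqrt v\,z$ and $z\sim N(0,I_n)$. Let $f=n^{-1}\E\log\cZ$, with the expectation over $(G,h,h')$. Now let $\langle\cdot\rangle$ refer to the associated probability law of $(b,z)$, and mark independent copies by superscripts. Put
\begin{gather*}
R_1=|b|^2,\qquad R_2=b^1\cdot b^2,\\
S_1=\frac{|\nabla\Phi(x)|^2-\Delta\Phi(x)}n,\qquad S_2=\frac{\nabla\Phi(x^1)\cdot\nabla\Phi(x^2)}n .
\end{gather*}
Gaussian integration by parts gives
\begin{equation}\label{eq:derivs}
\begin{gathered}
2\partial_tf=\E\langle R_1S_1-R_2S_2\rangle,\\
2\nabla_\chi f=\E\langle(S_1-S_2,\ S_1,\ R_1-R_2,\ -R_1)\rangle .
\end{gathered}
\end{equation}

\emph{Step 1: estimates.} Let $(\theta,\chi)$ range over a compact subset of $\R^2\times(0,\infty)^4$. Write $O_*(a)$ for a quantity whose ratio to $a$ has every moment bounded uniformly in $n$.

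In the coordinates $(\sqrt n\,b,z)$, the potential $U$ of $\langle\cdot\rangle$ has Hessian at least $cI$. It is the sum of a positive definite quadratic form and a function with Lipschitz constant $O_*(\sqrt n)$. Hence $|b|$ and $|z|/\sqrt n$ are $O_*(1)$. By (F1), the standard deviations of $R_1$ and $R_2$ under $\langle\cdot\rangle$ are $O_*(n^{-1/2})$.

The derivative of $U$ along a unit direction $(A,a,a')$ in $(G,h,h')$ is
\[
\nabla\Phi(x)\cdot(\sqrt t\,Ab+\sqrt s\,a)-\sqrt{n\hat s}\,b\cdot a' .
\]
By \eqref{eq:basic}, it is $O_*(\sqrt n)$ and its gradient in $(\sqrt n\,b,z)$ is $O_*(1)$, uniformly in the direction. So its variance under $\langle\cdot\rangle$ is $O_*(1)$. Derivatives of $\langle R_1\rangle$ and $\langle R_2\rangle$ in $(G,h,h')$ are covariances with this quantity. Their gradients therefore have norm $O_*(n^{-1/2})$. Applying (F1) to the Gaussian law of $(G,h,h')$, we conclude that
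\begin{equation}\label{eq:conc}
\E\langle(R_j-\E\langle R_j\rangle)^2\rangle\le C/n\quad(j=1,2),\qquad\Var(\log\cZ)\le Cn .
\end{equation}
Since $S_1$ and $S_2$ are bounded, \eqref{eq:derivs} and \eqref{eq:conc} give
\begin{equation}\label{eq:hj}
\partial_tf=H(\nabla_\chi f)+O(n^{-1/2}),\qquad H(P)=2\{P_2P_3-P_1(P_3+P_4)\}.
\end{equation}

For derivatives $\partial,\partial'$ in $(\theta,\chi)$, we have $n\,\partial\partial'f=\E[\Cov(\partial U,\partial'U)-\langle\partial\partial'U\rangle]$. Here $\partial\partial'U=O_*(n)$, and the gradient of $\partial U$ in $(\sqrt n\,b,z)$ is $O_*(\sqrt n)$. By (F1),
\begin{equation}\label{eq:hess}
\|\nabla^2_{\theta,\chi}f\|\le C .
\end{equation}

\emph{Step 2: following a characteristic.} Let $(\theta_*,s_*,v_*)$ be the critical point, and set
\begin{gather*}
\hat s_*=\kappa s_*/v_*^2,\qquad\hat v_*=\kappa/v_*,\qquad\chi_*=(s_*,v_*,\hat s_*,\hat v_*),\\
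P_*=\tfrac12(-\hat v_*,\ \hat s_*-\hat v_*,\ v_*,\ -s_*-v_*).
\end{gather*}
At $t=0$ the integral over $b$ is Gaussian, so
\[
f(0,\theta,\chi)=\cE_n(\theta,s,v;\sigma)+\frac{p-2}{2n}\Big(\frac{\hat s}{\hat v}+\log\frac{2\pi}{n\hat v}\Big).
\]
By \eqref{eq:crit} with $\lambda=0$, its gradient at $(\theta_*,\chi_*)$ is $(0,P_*)+o(1)$. Direct substitution gives $\nabla H(P_*)=\chi_*$ and $H(P_*)=-\kappa/2$.

Fix $\delta>0$. For $t\le1-\delta$ and small $d=(d_1,d_2)\in\R^2\times\R^4$, let
\[
\varphi(t,d)=f\big(t,\theta_*+d_1,(1-t)\chi_*+d_2\big)-P_*\cdot d_2-\kappa t/2,\qquad a(t)=|\nabla_d\varphi(t,0)| .
\]
Since $H$ is a quadratic form, \eqref{eq:hj} becomes $\partial_t\varphi=H(\nabla_{d_2}\varphi)+O(n^{-1/2})$. With \eqref{eq:hess}, and with constants depending on $\delta$, this gives
\begin{equation}\label{eq:flow}
|\partial_t\varphi(t,d)|\le C\{a(t)^2+|d|^2+n^{-1/2}\}.
\end{equation}
Suppose that $a(t_0)=o(1)$, and let $\eta=a(t_0)+n^{-1/4}$. By \eqref{eq:hess}, difference quotients with step $\eta$ approximate $\nabla_d\varphi(t,0)$ within $C\eta$. Apply \eqref{eq:flow} to those quotients. For $t\ge t_0$ we obtain
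\[
a(t)/\eta\le C+C\int_{t_0}^t\{a(t')/\eta\}^2\,dt' .
\]
Hence $a(t)\le2C\eta$ on an interval of length $1/(2C^2)$. This length does not depend on $t_0$ or $n$. Starting from $a(0)=o(1)$, finitely many repetitions give $\sup_{t\le1-\delta}a(t)=o(1)$. Then \eqref{eq:flow} gives $\varphi(1-\delta,0)=\varphi(0,0)+o(1)$. In other words,
\begin{equation}\label{eq:value}
\begin{gathered}
f(1-\delta,\theta_*,\delta\chi_*)=\Lambda_n(\sigma)+\frac p{2n}\log\frac{2\pi e}p-\frac{\kappa\delta}2+o(1),\\
\nabla_\theta f(1-\delta,\theta_*,\delta\chi_*)=o(1).
\end{gathered}
\end{equation}

\emph{Step 3: removing $\delta$.} Write $\cZ_\delta(\theta)=\cZ(1-\delta,\theta,\delta\chi_*)$. The function $n^{-1}\log\cZ_\delta$ is $C$-Lipschitz, and it is concave by (F1). By \eqref{eq:conc}, it is within $o_P(1)$ of its mean, uniformly on bounded sets. Thus \eqref{eq:value} implies, for every fixed $R'\ge|\theta_*|+1$,
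\[
\frac1n\log\int_{|\theta|\le R'}\cZ_\delta(\theta)\,d\theta=f(1-\delta,\theta_*,\delta\chi_*)+o_P(1).
\]
W.h.p.\ $\|G\|+|h|+|h'|\le C\sqrt n$. Since $\Phi$ is $\sqrt n$-Lipschitz, the integrand of $\cZ_\delta$ after averaging over $z$ equals
\[
\exp\big\{-\Phi(W\theta+Gb)-n\delta\hat v_*|b|^2/2+O\big(n\sqrt\delta\,(1+|b|)\big)\big\},
\]
with a constant that does not depend on $\delta$. By \eqref{eq:basic} and \eqref{eq:coer}, $\Phi(W\theta+Gb)$ is at least $cn(|\theta|+|b|)-Cn$ everywhere, and at most $Cn$ on the unit ball.

Polar coordinates now give an $R'$, valid for all small $\delta$, such that $\{|\theta|,|b|\le R'\}$ carries at least half of both $m(\sigma)$ and $\int\cZ_\delta\,d\theta$. On that set the two integrands differ by a factor $e^{O(n\sqrt\delta)}$. Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oneway}]
By the law of large numbers over clusters, $\cE_n$ and its first derivatives converge to those of $\cE$, uniformly on compact sets. By Lemma~\ref{lem:crit}, the critical points and critical values converge. This proves part 1.

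For part 2, \eqref{eq:tail} gives $\Lambda(\sigma)\le C-c\log\sigma$ for $\sigma\ge1$. It also shows that $\{\sigma>R\}$ has exponentially small posterior mass when $R$ is large. On $[0,R]$, apply Laplace's method to the uniform approximation in Theorem~\ref{th:limit}.
\end{proof}

For the one-way layout, let $D(\kappa,\vartheta_0)$ be the derivative of $\Lambda$ with respect to $\sigma^2$ at $\sigma=\sigma_0$. By Lemma~\ref{lem:crit}, it equals $\partial\cE/\partial\sigma^2$ at the critical point. It is continuous on $\{0<\kappa<\kappa_2\}$, including the boundary where $\gamma_0$ or $\sigma_0$ vanishes.

\begin{lemma}\label{lem:slope}
If $\gamma_0=\sigma_0=0$, then $D>0$ for every $\kappa\in(0,\kappa_2)$. Moreover, $D=\kappa F'(\alpha_0)+o(\kappa)$ as $\kappa\downarrow0$.
\end{lemma}

\begin{proof}
By symmetry and uniqueness, $\theta_2=0$. Let $x\sim N(\theta_1,s)$ and $\ell(x)=\log F_v(\eps_1x)$. At $\sigma=0$,
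\begin{equation}\label{eq:score}
\partial\cE/\partial\sigma^2=\tfrac12\E(\ell''+\ell'^2)+\tfrac{k-1}2(\E\ell')^2 .
\end{equation}
The equation for $\theta_1$ says that $\E\ell'=0$. For either sign $\eps_1$, we have $\ell''+\ell'^2=\ell'\,(\log F_v')'$. Let $\bar\ell$ be the average of $\ell$ over $\eps_1$, which is independent of $x$. Then
\[
D=\tfrac12\Cov\big(\bar\ell'(x),(\log F_v')'(x)\big).
\]
Both functions are strictly decreasing, so $D>0$.

Put $\iota=F'(\alpha_0)$ and let $\kappa\downarrow0$. The critical points stay bounded, so $J\ge c$. By \eqref{eq:crit}, $v=\kappa/J$ and $s=\kappa Q/J^2$ tend to zero. Then $\theta_1\to\alpha_0$ and $J,Q\to\iota$, so that $s\sim\kappa/\iota$. The derivatives of the two functions at $\theta_1$ tend to $-\iota$ and $-2\iota$. Therefore $D\sim s\iota^2\sim\kappa\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:null}]
At $\sigma=0$, the function $\cE_n$ is an average of independent terms. Together with its derivatives in $(\theta,s,v)$, it converges to the function used in Lemma~\ref{lem:slope}. By (C1) and the law of large numbers, $\partial\cE_n/\partial\sigma_j^2$ at $\sigma=0$ is within $o_P(1)$ of \eqref{eq:score}, with $k-1$ replaced by a number in $[0,K-1]$.

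The argument for \eqref{eq:hess} also bounds the second derivatives of $\cE_n$ in $(\theta,s,v,\sigma_1^2,\dots,\sigma_r^2)$ on compact sets with $s,v>0$. Here one integrates over $\zeta\sim N(0,\Sigma_\sigma+vI)$, whose covariance lies between $cI$ and $CI$.

For small $|\sigma|$, the critical point of $\Psi_n$ therefore nearly solves the limiting equations at $\sigma=0$. By compactness and uniqueness, it is close to their solution. By the envelope theorem and Lemma~\ref{lem:slope}, there is $\delta_0>0$ such that w.h.p.
\[
D/2\le\partial\Lambda_n/\partial\sigma_j^2\le2D\qquad\text{for all $j$ and all }|\sigma|\le\delta_0 .
\]
So $\Lambda_n(\sigma)-\Lambda_n(0)$ is at most $D\delta_0^2/32$ when $|\sigma|\le\delta_0/8$. It is at least $D\delta_0^2/8$ when $\delta_0/2\le|\sigma|\le\delta_0$. Theorem~\ref{th:limit} gives the claim with $\delta=\delta_0/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
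For bounded $\sigma$, the argument of Lemma~\ref{lem:slope} gives $\theta_2=0$ and $s,v\asymp\kappa$. Hence $\Lambda(\sigma)$ converges locally uniformly to $\max_{\theta_1}\cE((\theta_1,0),0,0;\sigma)$. This limit is maximized only at $\sigma=0$, because $\sigma>0$ makes the responses correlated. The constants in \eqref{eq:tail} are uniform for small $\kappa$, so $\sigma_*\to0$. Also $\sigma_*>0$, by Lemma~\ref{lem:slope}.

Thus $\partial\cE/\partial\sigma^2=\partial\cE/\partial\theta_1=0$ at the maximizer. Write $L$ for the cluster likelihood in \eqref{eq:pop} and $\partial_i$ for the derivative in its $i$th linear predictor. The two equations give
\[
\tfrac12\E\frac{\partial_1^2L-(1-2F(\alpha_0))\partial_1L}L+\tfrac{k-1}2\,\E\frac{\partial_1\partial_2L}L=0 .
\]
Expand at $\theta_1=\alpha_0$ and $s=v=\sigma^2=0$. The numerator in the first term vanishes at this point, and its sum over response patterns is identically zero. So this term has zero derivatives in $\theta_1$, $v$ and $\sigma^2$. As a function of $s$ alone, it equals $\E\{F(\alpha_0)-F(\alpha_0+\sqrt s\,h_1)\}^2=\iota^2s+O(s^2)$.

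The second expectation equals $(\E\ell')^2$ when $\sigma=0$. Its derivative in $\sigma^2$ is minus the covariance of $(Y_1-F(\alpha_0))(Y_2-F(\alpha_0))$ with the score for $\sigma^2$, which is $-\iota^2$. Finally, the equation for $\theta_1$ gives $\theta_1-\alpha_0=O(\kappa+\sigma_*^2)$. Hence
\[
s-\tfrac{k-1}2\sigma_*^2=O(\kappa^2+\sigma_*^4).
\]
Since $s\sim\kappa/\iota$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noprior}]
\emph{Analyticity.} The set $\mathcal U=\{(\kappa,\vartheta_0):\gamma_0,\sigma_0>0,\ 0<\kappa<\kappa_2(\vartheta_0)\}$ is open and connected. We first show that $D$ is real analytic on $\mathcal U$. For one cluster and $V\succ0$,
\[
\frac{L(x;V')}{L(x;V)}=\Big(\frac{\det V}{\det V'}\Big)^{1/2}\big\langle e^{-\zeta^\top(V'^{-1}-V^{-1})\zeta/2}\big\rangle .
\]
The average is over a law whose density with respect to $N(0,V)$ is at most $Ce^{\sqrt k|\zeta|}$, uniformly in $x$. For complex $V'$ near $V$, the ratio is therefore within $1/2$ of one, for all $x$. So $\log L(x;V')$ is holomorphic on a fixed neighborhood of $V$, and it is $O(1+|x|)$ there.

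The remaining parameters enter \eqref{eq:pop} only through the joint Gaussian density of $x$ and the true linear predictor. That density is nondegenerate when $\gamma_0,s>0$. Thus $\cE$ is jointly analytic. By Lemma~\ref{lem:crit} and the analytic implicit function theorem, so is $D$.

By Lemma~\ref{lem:slope} and continuity, $\partial D/\partial\alpha_0$ is not identically zero on $\mathcal U$. Cover $\mathcal U$ by countably many open boxes. In each box, this derivative can vanish on a whole $\kappa$-section only for a discrete set of $\kappa$. On every other section its zeros form a null set.

Let $\mathcal N$ consist of all these exceptional values, together with the countably many $\kappa$ for which $\{\vartheta_0:\kappa_2(\vartheta_0)=\kappa\}$ has positive measure. Fix $\kappa\notin\mathcal N$. By Theorem~\ref{th:prop}, there is no consistency where $\kappa_2<\kappa$. It remains to treat a compact box $\mathcal B$ of parameters on which $\kappa_2>\kappa$.

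\emph{Comparison of two true values.} Write $\Lambda_\vartheta(B)$ for the limit function under the true value $\vartheta$, as a function of $B=\sigma^2$. Suppose that the posterior is consistent at $\vartheta,\vartheta'\in\mathcal B$, with variances $B<B'$. Given $\delta>0$, take sufficiently short disjoint intervals $I$ and $I'$ around $B$ and $B'$. For large $n$ both have positive finite prior mass. Consistency and Corollary~\ref{cor:oneway} imply that, for all large $n$,
\[
\Lambda_{\vartheta'}(B)-\Lambda_{\vartheta'}(B')-\delta\le\frac1n\log\frac{\pi_n(I')}{\pi_n(I)}\le\Lambda_\vartheta(B)-\Lambda_\vartheta(B')+\delta .
\]
Drop the middle term, let $\delta\downarrow0$, and expand both sides to second order. With $C$ depending only on $\kappa$ and $\mathcal B$, we get
\[
D(\kappa,\vartheta)+CB\le D(\kappa,\vartheta')+CB' .
\]
So the ranges of $D+CB$ over the consistent parameters with a given $B$ are ordered in the same way as $B$. All but countably many of these ranges contain at most one point. Apart from countably many values of $B$, the consistent parameters in $\mathcal B$ therefore satisfy
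\[
D(\kappa,\vartheta)+CB=\psi(B)
\]
for one nondecreasing function $\psi$. For fixed $\gamma$ and $B$, the solutions in $\alpha$ at which $\partial D/\partial\alpha\ne0$ are isolated. Since that derivative is nonzero almost everywhere, Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fix}]
Propriety holds because the prior is proper and the likelihood is at most one.

\emph{An exact likelihood.} Let $\mathcal X$ be the column space of $\tilde X$. The law of $(\xi,\mathcal X)$ is invariant under orthogonal transformations of $\R^n$. Given $\mathcal X$, the vector $\xi$ thus has a uniform direction in $\mathcal X$ and an independent $\chi_n$ length. So the integral of the likelihood against \eqref{eq:radial} is the true conditional probability $p_\vartheta(Y\mid\mathcal X)$.

The law of $(\mathcal X,\xi,u/\sigma)$ does not depend on $\vartheta$. Conditioning on these variables and using $F'\le1/4$, we find that the Kullback--Leibler divergence between the laws of $(Y,\mathcal X)$ under $\vartheta_0$ and $\vartheta$ is at most $n|\vartheta-\vartheta_0|^2/8$. Apply Jensen's inequality on the ball of radius $n^{-1/2}$ around $\vartheta_0$. It gives
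\begin{equation}\label{eq:denom}
\int(p_\vartheta/p_{\vartheta_0})\,\pi(d\vartheta)\ge n^{-3/2}e^{-O_P(1)}.
\end{equation}

\emph{Three moments identify $\vartheta$.} Put $A=\gamma^2$, $B=\sigma^2$ and $\omega=A+B$. With $u\sim N(0,B)$, let
\begin{gather*}
\mu_1=\E Y_1=F_\omega(\alpha),\qquad\mu_2=(\E\xi_1Y_1)^2=AF_\omega'(\alpha)^2,\\
\mu_3=\E Y_1Y_2=\E F_A(\alpha+u)^2 .
\end{gather*}
Write $\psi_a=\log F_a'$. Since $F_a'(x)e^{x^2/(2a)}$ is strictly log-convex, $\psi_a''>-1/a$.

Fix $\mu_1$ and $\mu_2$. Then $\alpha$ and $A$ are smooth functions of $\omega$. With dots denoting derivatives in $\omega$, the heat equation gives
\[
\dot\alpha=-\psi_\omega'(\alpha)/2,\qquad\dot A=-A\psi_\omega''(\alpha)<A/\omega .
\]
In particular $A/\omega$ decreases, so the values of $\omega$ with $B>0$ form an interval. Let $\E_*$ and $\Cov_*$ refer to the law of $u$ tilted by $F_A'(\alpha+u)$, and evaluate all functions below at $\alpha+u$. We have $\E_*\psi_A'=\psi_\omega'(\alpha)$, and integration by parts gives $\E_*F_A'=\Cov_*(F_A,u/B-\psi_A')$. Using $1-\dot A>B/\omega$, we get
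\[
\frac{\dot\mu_3}{F_\omega'(\alpha)}=\Cov_*(F_A,\psi_A')+(1-\dot A)\E_*F_A'>\frac1\omega\Cov_*(F_A,\,u+A\psi_A')>0 .
\]
The last step holds because both functions of $u$ are strictly increasing. So $\vartheta\mapsto\mu$ is injective, with nonsingular Jacobian. By the inverse function theorem and injectivity,
\begin{equation}\label{eq:sep}
|\mu(\vartheta)-\mu(\vartheta_0)|\ge c\min(1,|\vartheta-\vartheta_0|)\qquad\text{for all }\vartheta .
\end{equation}

\emph{Tests.} Let $\hat\mu_1$ be the mean response. Let $\hat\mu_3$ be the average over clusters of the product of the first two responses. With $P_{\mathcal X}$ the projection on $\mathcal X$ and $\kappa'=(p-2)/(n-1)$, let
\[
\hat\mu_2=\frac{|P_{\mathcal X}Y|^2/n-\kappa'\hat\mu_1}{1-\kappa'} .
\]
Given $(\xi,Y)$, we have
\[
|P_{\mathcal X}Y|^2=\frac{(\xi^\top Y)^2}{|\xi|^2}+b_n\Big\{|Y|^2-\frac{(\xi^\top Y)^2}{|\xi|^2}\Big\},\qquad b_n\sim\mathrm{Beta}\Big(\frac{p-2}2,\frac{n-p+1}2\Big).
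\]
The variable $b_n$ has mean $\kappa'$. The quantities $\hat\mu_1$, $\hat\mu_3$ and $\xi^\top Y/n$ are averages of independent, uniformly sub-Gaussian cluster terms. Together with the usual beta and chi-square tail bounds, this gives
\[
P_\vartheta\big(|\hat\mu-\mu(\vartheta)|>a\big)\le Ce^{-cna^2},\qquad0<a\le1,
\]
uniformly in $\vartheta$.

Let $\mathcal A$ be the event $|\hat\mu-\mu(\vartheta_0)|\le cM/(2\sqrt n)$, with $c$ from \eqref{eq:sep}. For large $n$, its probability under $\vartheta_0$ is at least $1-Ce^{-cM^2}$. By \eqref{eq:sep},
\begin{align*}
\E_{\vartheta_0}\Big[1_{\mathcal A}\int_{|\vartheta-\vartheta_0|>M/\sqrt n}\frac{p_\vartheta}{p_{\vartheta_0}}\,\pi(d\vartheta)\Big]
&\le C\int_{|\vartheta-\vartheta_0|>M/\sqrt n}e^{-cn\min(1,|\vartheta-\vartheta_0|^2)}\,\pi(d\vartheta)\\
&\le Cn^{-3/2}e^{-cM^2/2}+Ce^{-cn}.
\end{align*}
Divide by \eqref{eq:denom}, and let $n\to\infty$ and then $M\to\infty$.
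\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Barbier, J., Chen, W.-K., Panchenko, D. and S\'aenz, M. (2021). Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 27--42.
\item Chen, M.-H., Shao, Q.-M. and Xu, D. (2002). Necessary and sufficient conditions on the propriety of posterior distributions for generalized linear mixed models. \emph{Sankhy\=a A} 64, 57--85.
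\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 410--427.
\item Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 326--334.
\item Dicker, L. H. and Erdogdu, M. A. (2016). Maximum likelihood for variance estimation in high-dimensional linear models. \emph{Proc. AISTATS}.
\item Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.
\item Gardner, E. (1988). The space of interactions in neural network models. \emph{J. Phys. A} 21, 257--270.
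\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 84--106.
\item Guerra, F. (2001). Sum rules for the free energy in the mean field spin glass model. \emph{Fields Inst. Commun.} 30, 161--170.
\item Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. \emph{Biometrika} 61, 383--385.
\item Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. \emph{Ann. Statist.} 24, 255--286.
\item Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. \emph{Ann. Statist.} 41, 177--195.
\item Jiang, J., Li, C., Paul, D., Yang, C. and Zhao, H. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. \emph{Ann. Statist.} 44, 2127--2160.
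\item Mourrat, J.-C. (2021). Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue} 4, 453--484.
\item Natarajan, R. and Kass, R. E. (2000). Reference Bayesian methods for generalized linear mixed models. \emph{J. Amer. Statist. Assoc.} 95, 227--237.
\item Natarajan, R. and McCulloch, C. E. (1995). A note on the existence of the posterior distribution for a class of mixed models for binomial responses. \emph{Biometrika} 82, 639--643.
\item Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.
\item S\'aenz, M. and Sur, P. (2025). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. Preprint.
\item Shcherbina, M. and Tirozzi, B. (2003). Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.} 234, 383--422.
\item Stiratelli, R., Laird, N. and Ware, J. H. (1984). Random-effects models for serial observations with binary response. \emph{Biometrics} 40, 961--971.
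\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 14516--14525.
\item Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. COLT}.
\item Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, 233--243. North-Holland.
\end{list}
\end{small}
\end{document}
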